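# Sharp lower bounds for local restricted isometries and variation functions of tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for nonlinear least squares approximation commonly rest on a restricted isometry property (RIP), whose probability is controlled by a variation function. For tensor networks, Trunschke showed that this function is exponentially large in the order $M$, and proposed to restrict the model class to a neighbourhood of the best approximation. We determine how much a restriction to a ball of relative radius $r\le 1/2$ can gain. Our lower bounds hold around every non-zero element of every class that is invariant under linear maps in each variable. This includes all tensor network formats defined by rank bounds.

Fix $r$ and the dimension $d$ of the univariate spaces. With independent samples from the product Christoffel measure, the two-sided RIP on the ball requires
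$$\exp\Big((2-o(1))\sqrt{(d-1)M\log\tfrac1{1-r^2}}\Big)$$
points. The constant $2$ is attained in tensor completion. For arbitrary weight functions, the variation constant is at least $\frac18\exp(r^{4/3}M^{1/3}/100)$. An example built from a noisy code attains this bound for small $r$, up to a polynomial factor and the constant in the exponent. For a fixed univariate polynomial space, and for tensor trains in tensor completion, the exponent rises to order $r\sqrt M$. This order is attained as well.

**Key words.** least squares approximation · restricted isometry property · variation function · tensor networks · lower bounds

**AMS subject classifications.** 15A69 · 41A63 · 62J02 · 65Y20

## 1 Introduction

A weighted least squares method replaces the $L^2$-norm by an average of point evaluations. On a nonlinear model class, this is usually justified by a *restricted isometry property* (RIP). The number of points that suffices for the RIP is governed by the *variation function*, a nonlinear analogue of the inverse Christoffel function [CM17, EST22, ACD23].

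For tensor networks of order $M$, Trunschke found that the variation function equals that of the whole tensor space [Tru22, Theorem 8]; see also [Tru21]. He therefore passed to a neighbourhood of radius $r$ of the best approximation. If this is a manifold with tangent space $T$ and local reach $R\ge r$, its variation function $\mathfrak K$ satisfies [Tru22, Theorems 14 and 17]
$$\mathfrak K_T\le\mathfrak K\le\Big(\sqrt{\mathfrak K_T}+\frac r{2R}\sqrt{\mathfrak K_{T^\perp}}\Big)^2.\tag{1}$$
The integrals of $\mathfrak K_T$ and $\mathfrak K_{T^\perp}$ are the dimensions of $T$ and $T^\perp$. For small ranks, the integral of the left-hand side is thus polynomial in $M$. That of the right-hand side is polynomial only if $r/R$ is exponentially small.

A similar gap appears in the local theory of tensor train completion, where the radius of convergence in [BZ21, Theorem 3.3] shrinks with the fraction of observed entries. Obstructions for rank-one measurements are known, including lower bounds exponential in the order [AK19, MSW25, SR25]. These results select a difficult tensor. For a small ball around the most favourable tensor, we know of no earlier lower bound beyond that of the tangent space.

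This paper narrows the gap in (1) in three ways.

- Under product sampling with non-degenerate factors, the RIP on a ball of relative radius $r$ needs $\exp(\Omega(r\sqrt M))$ points, for every format and every centre (Theorem 4). The constant in the exponent is exact for tensor completion and for trigonometric polynomials (Theorem 5).
- For every weight function, the variation constant is at least $\frac18\exp(r^{4/3}M^{1/3}/100)$ (Theorem 9). The powers $4/3$ and $1/3$ are optimal among invariant classes (Theorem 13).
- For polynomial spaces, and for tensor trains in tensor completion, the exponent is at least of order $r\sqrt M$ (Theorem 9). We prove a matching upper bound at well-conditioned tensor trains with cores of bounded size (Theorem 12). There, the optimal variation constant is polynomial exactly for $r=O(\log M/\sqrt M)$.

All lower bounds come from one construction. We reveal the coordinates of a random point one at a time. After each coordinate we perturb the tensor by an amount that has mean zero but tends to increase its value at the point. In $L^2$ these perturbations add in squares, whereas at the point they multiply.

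**Setting.** For $m\in[M]$, let $(Y_m,\rho_m)$ be a standard Borel probability space. Let $\mathcal V_m\subseteq L^2(Y_m,\rho_m)$ be a real space of finite dimension $d_m\ge2$, with a fixed orthonormal basis of everywhere defined functions. Put $Y=\prod_mY_m$, $\rho=\bigotimes_m\rho_m$ and $\mathcal V=\bigotimes_m\mathcal V_m$. We speak of *tensor completion* if $Y_m=[d_m]$, $\rho_m$ is uniform and $\mathcal V_m=L^2(Y_m,\rho_m)$.

**Definition 1.** A class $\mathcal M\subseteq\mathcal V$ is *invariant* if $(A_1\otimes\dots\otimes A_M)\mathcal M\subseteq\mathcal M$ for all linear maps $A_m:\mathcal V_m\to\mathcal V_m$.

Tensor networks on any graph with any rank bounds are invariant, because $A_m$ can be absorbed into a core. So are the tensors of bounded canonical rank, including the class $\mathcal T_1$ of tensors of rank at most one.

Throughout, $\mathcal M$ is invariant and $u\in\mathcal M$ plays the role of the best approximation. We normalise $\|u\|=1$, take $0<r\le\frac12$, and write
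$$\mathcal N=\{v\in\mathcal M:\|v-u\|<r\},\qquad s=\log\frac1{1-r^2}\in\big[r^2,\tfrac43r^2\big].$$
A weight function satisfies $w>0$ and $\int w^{-1}\,\mathrm d\rho=1$. The points $y^1,\dots,y^n$ are drawn independently from $w^{-1}\rho$, and $\|v\|_{\boldsymbol y}^2=\frac1n\sum_iw(y^i)v(y^i)^2$. For $\delta\in(0,1)$ we study the event
$$\operatorname{RIP}(\delta):\qquad(1-\delta)\|u-v\|^2\le\|u-v\|_{\boldsymbol y}^2\le(1+\delta)\|u-v\|^2\quad\text{for all }v\in\mathcal N.$$
The variation function, the variation constant and the envelope are
$$\mathfrak K(y)=\sup_{v\in\mathcal N\setminus\{u\}}\frac{(u-v)(y)^2}{\|u-v\|^2},\qquad K_w=\|w\mathfrak K\|_{L^\infty},\qquad\mathfrak E(y)=\sup_{v\in\mathcal N}v(y)^2.$$
The minimum of $K_w$ over all weights is $\|\mathfrak K\|_{L^1}$, attained for $w\propto1/\mathfrak K$ [EST22, Theorem 3.1]. This integral is the Shtarkov sum [Sht87] of the densities $(u-v)^2/\|u-v\|^2$.

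Since $(1-\frac r2)u\in\mathcal N$, we have $u^2\le\mathfrak K$. Together with $|v|\le|u|+r\sqrt{\mathfrak K}$ for $v\in\mathcal N$, this gives
$$\mathfrak E\le4\mathfrak K.\tag{2}$$

**Structure.** Section 2 treats the RIP under product sampling. Section 3 treats the variation constant under arbitrary weights and ends with three examples. Section 4 discusses the scope of the results. Two upper bounds are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i$ for the $i$-th largest singular value and $\preceq$ for the semidefinite order. The letter $C$ denotes absolute constants.

Let $k_m(y)\in\mathcal V_m$ represent evaluation at $y\in Y_m$, so that $f(y)=\langle k_m(y),f\rangle$ and $\int k_mk_m^\top\,\mathrm d\rho_m=I$. Let $\Pi_m(y)$ be the orthogonal projection onto the span of $k_m(y)$.

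**Definition 2.** A probability measure $\nu$ on $Y_m$ has *spread* $\kappa>0$ if $\|\int\Pi_m\,\mathrm d\nu\|\le1/(1+\kappa)$.

The Christoffel measure $d_m^{-1}\|k_m\|^2\rho_m$ has spread $d_m-1$, since the integral equals $I/d_m$.

We use twice the following form of Warren's theorem [War68, GJ95].

**(W)** A list of $N\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables has at most $(8e\Delta N/k)^k$ sign patterns in $\{-,0,+\}^N$.

## 2 Best case bounds for product sampling

We first record a sufficient sample size that is nearly linear in $K_w$. It follows from standard results in learning theory.

**Proposition 3.** *Let $\mathcal M$ be the image of a polynomial map of degree at most $D$ in $D\ge2$ variables. Then $\operatorname{RIP}(\delta)$ holds with probability at least $1-q$ if*
$$n\ge C\delta^{-2}K_w\big(D\log D\,\log(2K_w)+\log(1/q)\big).$$

*Proof.* Consider a class of $[0,1]$-valued functions of pseudo-dimension $P$. By [LLS01], a sample of size $C\alpha^{-2}\nu^{-1}(P\log\frac1\nu+\log\frac1q)$ ensures, with probability $1-q$, that all empirical means satisfy
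$$|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\hat{\mathbb E}f+\mathbb Ef+\nu).$$
Apply this to the functions $f_v=w(u-v)^2/(K_w\|u-v\|^2)$, which have mean $1/K_w$, with $\nu=1/(2K_w)$ and $\alpha=\delta/4$. The condition $f_v(y)>z$ is a polynomial inequality of degree at most $2D$ in the parameters of $v$. By (W), either $P<D$ or $2^P\le(16eP)^D$. Hence $P\le CD\log D$. ∎

The next theorem holds however regular or incoherent $u$ may be.

**Theorem 4.** *For $\kappa>0$ and $\theta\in(0,2)$ there is $c=c(\kappa,\theta)>0$ with the following property. Let $w^{-1}\rho=\mu_1\otimes\dots\otimes\mu_M$, where every $\mu_m$ has spread $\kappa$. Then, for every invariant class $\mathcal M$ and every $u\in\mathcal M$ of unit norm,*
$$n\le c(1-\delta)\exp\big(\theta\sqrt{\kappa sM}\big)\quad\Longrightarrow\quad\mathbb P[\operatorname{RIP}(\delta)]\le ne^{-cM}.$$

*Proof.* By Lemma 8 below, except with probability $ne^{-c_0M}$, every sample point satisfies
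$$\mathfrak E(y^i)\ge e^{-2-\kappa}\exp\big(\theta\sqrt{\kappa sM}\big)\,u(y^i)^2.\tag{3}$$
Suppose that $\operatorname{RIP}(\delta)$ holds as well. Taking $v=(1-\frac r2)u$ shows that $1-\delta\le\|u\|^2_{\boldsymbol y}\le2$. So there is an index $i$ with $w(y^i)u(y^i)^2\ge1-\delta$. On the other hand, every $v\in\mathcal N$ satisfies
$$w(y^i)v(y^i)^2\le n\big(\|u\|_{\boldsymbol y}+\|u-v\|_{\boldsymbol y}\big)^2\le5n.$$
With (3), this yields $5n\ge(1-\delta)e^{-2-\kappa}\exp(\theta\sqrt{\kappa sM})$. Take $c=\min\{c_0,e^{-2-\kappa}/6\}$. ∎

The proof does not use the values of the weights. The bound on $n$ therefore persists, with probability $1-e^{-cM/2}$, if the points are selected from a pool of at most $e^{cM/2}$ samples and reweighted arbitrarily.

The constant $2$ cannot be increased.

**Theorem 5.** *Suppose that $1\in\mathcal V_m$ and $\|k_m\|^2\equiv d$ for all $m$, and let $w\equiv1$. For $\mathcal M=\mathcal T_1$ and $u=1$,*
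$$\mathfrak K\le22\,dM\exp\big(2\sqrt{(d-1)sM}\big).\tag{4}$$
*Let $n^*$ be the least $n$ for which $\mathbb P[\operatorname{RIP}(\delta)]\ge\frac12$ for some invariant class and some centre of unit norm. For fixed $d$, $r$ and $\delta$, and $M\to\infty$,*
$$\log n^*=(2+o(1))\sqrt{(d-1)sM}.$$

The hypotheses hold in tensor completion with mode size $d$, and for trigonometric polynomials of fixed degree.

*Proof.* Let $v\in\mathcal N$, $t=\|v-1\|>0$ and $s_t=-\log(1-t^2)$. The mean $\lambda$ of $v$ satisfies $|\lambda-1|\le t$. We can thus write $v=\lambda\bigotimes_m(1+h_m)$ with $h_m\perp1$.

The sine of the angle between $v$ and $1$ is at most $t$. So the numbers $z_m=\sqrt{\log(1+\|h_m\|^2)}$ satisfy $\sum_mz_m^2\le s_t$. We also have $|h_m|\le\sqrt{d-1}\,\|h_m\|$ and $\|h_m\|\le z_me^{z_m^2/2}$. Therefore
$$\prod_m(1+|h_m|)\le\prod_me^{z_m^2/2}\big(1+\sqrt{d-1}\,z_m\big)\le e^z,\qquad z:=\frac{s_t}2+\sqrt{(d-1)s_tM}\le2t\sqrt{dM}.$$
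It follows that $|v-1|\le t+\frac32(e^z-1)\le4t\sqrt{dM}\,e^z$. Since $e^s\le\frac43$, this proves (4).

Proposition 3 with $D=dM$ now bounds $n^*$ from above. Theorem 4 with $\kappa=d-1$ bounds it from below. ∎

At this centre the tangent space has variation function $1+(d-1)M$. Moreover, the reach of the unit rank-one tensors is bounded below independently of $M$ [BE23]. Neither quantity shows the growth of $n^*$.

It remains to prove Lemma 8. Its main ingredient is a random perturbation that has mean zero and yet amplifies every function at the sampled point.

**Lemma 6.** *Let $\nu$ be a probability measure on $Y_m$ with spread $\kappa$, and let $g>0$. There are linear maps $A(y)$ of $\mathcal V_m$ with*
$$k_m(y)^\top A(y)=(1+g)k_m(y)^\top,\qquad\int A\,\mathrm d\nu=I,\qquad\int A^\top A\,\mathrm d\nu\preceq\Big(1+\frac{g^2}\kappa\Big)I.$$

*Proof.* Put $Q(y)=I-\Pi_m(y)$ and $\bar Q=\int Q\,\mathrm d\nu\succeq\frac\kappa{1+\kappa}I$. Let $B(y)=I-Q(y)\bar Q^{-1}$. Then $k_m^\top B=k_m^\top$ and $\int B\,\mathrm d\nu=0$. Since $Q(y)$ is an orthogonal projection,
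$$\int B^\top B\,\mathrm d\nu=I-2I+\bar Q^{-1}\bar Q\bar Q^{-1}=\bar Q^{-1}-I\preceq\kappa^{-1}I.$$
Take $A=I+gB$. ∎

From now on, a map on some of the tensor factors is extended by the identity on the others.

**Lemma 7.** *Let $A_1,\dots,A_M$ be random linear maps of $\mathcal V$. Suppose that, conditionally on the past, $\mathbb EA_m=I$ and $\mathbb EA_m^\top A_m\preceq(1+\chi)I$. Then $v=A_M\cdots A_1u$ satisfies $\mathbb Ev=u$ and $\mathbb E\|v\|^2\le e^{\chi M}$.*

*Proof.* Each factor preserves the conditional mean and multiplies the expected squared norm by at most $1+\chi$. ∎

The next proof combines these lemmas with the entropy argument from Marton's proof of the blowing-up lemma [Mar86].

**Lemma 8.** *In the setting of Theorem 4, let $X$ be the set of points at which (3) fails, and let $\mu=\bigotimes_m\mu_m$. Then $\mu(X)\le e^{-c_0M}$ for some $c_0=c_0(\kappa,\theta)>0$.*

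*Proof.* Define $\eta$ by $\theta=2(1-3\eta)$, and set
$$\kappa'=(1-\eta)\kappa,\qquad s'=-\log\big(1-(1-\eta)r^2\big),\qquad g=\sqrt{\kappa's'/M}.$$
We have $0\le s-s'\le\eta r^2/(1-r^2)\le2\eta s$. With $\log(1+g)\ge g-g^2/2$ and $s\le1$, this gives
$$e^{-2s'}(1+g)^{2(1-\eta)M}\ge e^{-2-\kappa}\exp\big(\theta\sqrt{\kappa sM}\big).\tag{5}$$

Assume that $\mu(X)>0$, and draw $y$ from $\nu=\mu(\,\cdot\mid X)$. Let $\nu_m$ be the conditional law of $y_m$ given $y_1,\dots,y_{m-1}$. Call step $m$ *bad* if $\nu_m$ does not have spread $\kappa'$, and let $N$ be the number of bad steps.

For a unit vector $e$, the function $\langle e,\Pi_me\rangle$ takes values in $[0,1]$. In a bad step, the total variation distance between $\nu_m$ and $\mu_m$ is therefore at least $\Delta=\frac1{1+\kappa'}-\frac1{1+\kappa}$. The chain rule and Pinsker's inequality give
$$\log\frac1{\mu(X)}=\operatorname{KL}(\nu\,\|\,\mu)=\sum_m\mathbb E\operatorname{KL}(\nu_m\,\|\,\mu_m)\ge2\Delta^2\,\mathbb EN.\tag{6}$$

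In a bad step let $A_m=I$. Otherwise let $A_m=A(y_m)$ be the map of Lemma 6 for $\nu_m$. Put $v=e^{-s'}A_M\cdots A_1u$. Then $v\in\mathcal M$ and
$$v(y)=e^{-s'}(1+g)^{M-N}u(y).$$
Lemma 7 with $\chi=s'/M$ yields $\mathbb E\|v-u\|^2\le1-e^{-s'}=(1-\eta)r^2$. By Markov's inequality, $v\in\mathcal N$ with probability at least $\eta$. Since $y\in X$, inequality (5) forces $N>\eta M$ on this event. Hence $\mathbb EN\ge\eta^2M$, and (6) proves the claim with $c_0=2\eta^2\Delta^2$. ∎

## 3 Arbitrary weight functions

A weight function adapted to $u$ and $\mathcal N$ need not be a product. To cover all weights at once, we bound $\|\mathfrak K\|_{L^1}=\min_wK_w$.

**Theorem 9.** *Let $\mathcal M$ be invariant and let $u\in\mathcal M$ have unit norm.*

1. *Without further assumptions, $\|\mathfrak K\|_{L^1}\ge\frac18\exp\big(r^{4/3}M^{1/3}/100\big)$.*
2. *Let $0<\kappa\le1$. If $f^2\rho_m$ has spread $\kappa$ for all $m$ and all unit vectors $f\in\mathcal V_m$, then $\|\mathfrak K\|_{L^1}\ge\frac18\exp\big(r\sqrt{\kappa M}/2\big)$.*
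3. *In tensor completion, if $\mathcal M$ is the class of tensor trains with any given rank bounds, then $\|\mathfrak K\|_{L^1}\ge\frac18\exp\big(r\sqrt M/7\big)$.*

Lemma 6 is too expensive when the next coordinate is almost predictable. In that case we move mass to unlikely values of the coordinate. The following notion covers both operations.

Let $\mathcal W_m=\mathcal V_m\otimes\dots\otimes\mathcal V_M$ and $\mathcal W_{M+1}=\mathbb R$. For $\psi\in\mathcal W_m$ and $y\in Y_m$, let $\psi(y)\in\mathcal W_{m+1}$ denote evaluation in the first variable.

**Definition 10.** A *move* at a unit vector $\psi\in\mathcal W_m$ consists of finitely many linear maps $A_i(y)$ of $\mathcal W_m$ and numbers $\tau_i(y)\ge0$ with $\sum_i\tau_i(y)=1$, all measurable in $y\in Y_m$. Its *gain* is
$$Z=\sum_i\int\tau_i(y)\,\|(A_i(y)\psi)(y)\|^2\,\mathrm d\rho_m(y),$$
which we require to be finite and positive. The integrand divided by $Z$ defines a probability law for $(y,i)$. The move has *cost* $\chi$ if, under this law, $A=A_i(y)$ satisfies $\mathbb EA=I$ and $\mathbb EA^\top A\preceq(1+\chi)I$.

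Moves are chained as follows. Start with $\psi_1=u$. In step $m$, choose a move at $\psi_m$ and draw $(y_m,i_m)$ from its law. Call the resulting map $A_m$, and let $\psi_{m+1}$ be the normalisation of $(A_m\psi_m)(y_m)$. All moves below can be chosen as Borel functions of $\psi_m$.

**Lemma 11.** *Suppose that every chosen move has gain at least $G$ and cost $r^2/(4M)$, and that $v=A_M\cdots A_1u$ lies in $\mathcal M$ almost surely. Then $\|\mathfrak K\|_{L^1}\ge G^M/8$.*

*Proof.* By Lemma 7, $\mathbb E\|v-u\|^2\le e^{r^2/4}-1\le r^2/2$. So $v\in\mathcal N$ with probability at least $\frac12$.

Evaluation in the first $m$ variables commutes with the later maps. Hence $v(y)^2=\prod_m\|(A_m\psi_m)(y_m)\|^2$, and the joint density of $(y,i_1,\dots,i_M)$ is
$$v(y)^2\prod_m\frac{\tau_{i_m}(y_m)}{Z_m}.$$
Here $\tau_{i_m}$ and $Z_m$ belong to the move chosen in step $m$. On the event $v\in\mathcal N$, the density is at most $G^{-M}\mathfrak E(y)\prod_m\tau_{i_m}(y_m)$. Sum over $i_M,\dots,i_1$ in this order and integrate over $y$. This gives $\frac12\le G^{-M}\|\mathfrak E\|_{L^1}$, and (2) completes the proof. ∎

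*Proof of Theorem 9.* For a unit vector $\psi\in\mathcal W_m$, let $\nu_\psi$ be the probability measure with density $\|\psi(y)\|^2$. If $\nu_\psi$ has spread $\kappa$, then Lemma 6 provides a move with a single index, law $\nu_\psi$, gain $(1+g)^2$ and cost $g^2/\kappa$.

**1.** Define $g$ by $200g^{3/2}=r^2/(4M)$. We construct a move with gain at least $1+g$ and cost $200g^{3/2}$ whose maps act only on $\mathcal V_m$.

Let $\|\int\Pi_m\,\mathrm d\nu_\psi\|=1-\gamma$. If $\gamma\ge\sqrt g$, then $\nu_\psi$ has spread $\sqrt g$, and the move above suffices.

Suppose that $\gamma<\sqrt g$. Let $e$ be a leading unit eigenvector of $\int\Pi_m\,\mathrm d\nu_\psi$, and put $S=\{y:\langle e,\Pi_m(y)e\rangle<\frac34\}$. Markov's inequality gives $P_0:=\nu_\psi(S)\le4\sqrt g$. Outside $S$ we have $\|k_m(y)\|^2\le\frac43e(y)^2$, so
$$\int_S\|k_m\|^2\,\mathrm d\rho_m\ge d_m-\frac43\ge\frac{d_m}3.$$
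The average of $\|(W\psi)(y)\|^2$ over all signed permutation matrices $W$ on $\mathcal V_m$ is $\|k_m(y)\|^2/d_m$. Hence one such $W$ satisfies $\int_S\|(W\psi)(y)\|^2\,\mathrm d\rho_m\ge\frac14$.

Set $A_0=I$ and $A_\pm=I\pm10g^{1/4}W$. By the triangle inequality,
$$P_\pm:=\int_S\|(A_\pm\psi)(y)\|^2\,\mathrm d\rho_m\ge\big(5g^{1/4}-2g^{1/4}\big)^2=9\sqrt g.$$
Take $\tau_\pm=(g/P_\pm)\mathbf 1_S\le\frac12$ and $\tau_0=1-\tau_+-\tau_-$. The gain is
$$Z=1+2g-gP_0\big(P_+^{-1}+P_-^{-1}\big)\ge1+g.$$
Each sign has probability $g/Z$. Thus $\mathbb EA=I$ and $\mathbb EA^\top A=(1+200g^{3/2}/Z)I$.

By invariance, Lemma 11 applies. Finally, $M\log(1+g)\ge0.99\,gM\ge r^{4/3}M^{1/3}/100$.

**2.** Expanding $\psi$ in an orthonormal basis of $\mathcal W_{m+1}$ shows that $\nu_\psi$ is a convex combination of measures $f^2\rho_m$ with $\|f\|=1$. It therefore has spread $\kappa$. Use the move from Lemma 6 with $g=\frac r2\sqrt{\kappa/M}$, and apply Lemma 11 with $G=(1+g)^2\ge e^g$.

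**3.** Let $\mathcal R_m\subseteq\mathcal W_m$ be the span of all functions $u(y_1,\dots,y_{m-1},\cdot)$. Then $\mathcal R_m\subseteq\mathcal V_m\otimes\mathcal R_{m+1}$, and $\dim\mathcal R_{m+1}$ is the rank of the $m$-th unfolding of $u$. We maintain $\psi_m\in\mathcal R_m$.

Write $\psi=\psi_m=\sum_ye_y\otimes\psi_y$, where the $e_y$ are the normalised indicator functions. Choose $y_0$ with $P:=\|\psi_{y_0}\|^2\le\frac12$, and a unit vector $\phi\in\mathcal R_{m+1}$ with $\psi_{y_0}=\sqrt P\,\phi$. With $g=r/\sqrt{12M}$, define
$$A(y)=I+b(y)\,(e_{y_0}\otimes\phi)\,\psi^\top,$$
where
$$b(y_0)=\sqrt{P+g}-\sqrt P,\qquad b(y)=-\frac{P+g}{1-P}\,b(y_0)\quad\text{for }y\ne y_0.$$
The value $y_0$ contributes $P+g$ to the gain, and the other values contribute $1-P$. So $Z=1+g$ and $\mathbb Eb=0$. The cost is at most
$$\mathbb Eb^2\le b(y_0)^2(P+g)\Big(1+\frac{P+g}{1-P}\Big)\le3g^2=\frac{r^2}{4M}.$$

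The map $A_m$ sends $\mathcal R_m$ into $\mathcal V_m\otimes\mathcal R_{m+1}$. By induction, $\psi_{m+1}\in\mathcal R_{m+1}$ and
$$A_m\cdots A_1u\in\mathcal V_1\otimes\dots\otimes\mathcal V_m\otimes\mathcal R_{m+1}.$$
The later maps act only on $\mathcal W_{m+1}$, so they do not increase the rank of the $m$-th unfolding. Hence $v\in\mathcal M$. Lemma 11 and $1+g\ge e^{g/2}$ give the claim. ∎

We now show that both exponents in Theorem 9 are attained, beginning with $r\sqrt M$.

Take a rooted tree and attach each variable to one of its nodes. Give each node $\alpha$ a rank bound $R_\alpha$, equal to $1$ at the root. Let $H_\alpha$ be the tensor product of the spaces $\mathcal V_m$ attached to $\alpha$ and the spaces $\mathbb R^{R_\beta}$ of its children. A *tree tensor network* is the contraction of linear maps $\mathbb R^{R_\alpha}\to H_\alpha$, called cores. The *$\alpha$-matricisation* of a tensor has as its row variables those attached to $\alpha$ or its descendants.

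**Theorem 12.** *Let $\mathcal M$ be such a class, with $D$ core entries in total. Suppose that every $\alpha$-matricisation of $u$ has rank exactly $R_\alpha$, and let $\sigma$ be the least non-zero singular value among them. If $r<\sigma$, then*
$$\|\mathfrak K\|_{L^1}\le\frac D{(\sigma-r)^2}\exp\Big(\frac{2r\sqrt D}{\sigma-r}\Big).$$

The proof is given in Appendix A. In contrast to (1), the dimension of the normal space does not appear.

The smaller exponent of Theorem 9.1 is also attained.

**Theorem 13.** *There are absolute constants $C,r_0>0$ with the following property. Consider tensor completion with $d_m=2$. For every $M$ and every $r\le r_0$, there are an invariant class $\mathcal M$ and a unit vector $u\in\mathcal M$ with*
$$\|\mathfrak K\|_{L^1}\le CM^{13}\exp\big(Cr^{4/3}M^{1/3}\big).$$

The construction is given in Appendix B. The mass of $u$ is distributed like a word of a small code whose bits are flipped with probability $p$. Amplifying existing mass then gains at most $\exp(O(r\sqrt{pM}))$, and moving mass gains at most $\exp(O(r^2/p))$. The two terms balance at $p=(r^2/M)^{1/3}$.

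**Example 14 (Polynomials).** Let $\mathcal V_m$ be the polynomials of degree less than $d$ on $[-1,1]$ with the uniform measure, as in [Tru22, Figure 1]. Suppose that $\|\int\Pi_mf^2\,\mathrm d\rho_m\|=1$ for some unit vector $f$. Then $k_m(y)$ lies on one line for all $y$ in a set of positive measure. A non-zero polynomial orthogonal to that line would vanish on this set, which is impossible. By compactness, Theorem 9.2 applies with some $\kappa=\kappa(d)>0$. Taking $f=1$ shows that Theorem 4 applies to uniform sampling.

Now consider tensor trains with bounded ranks that are attained by $u$, and with $\sigma$ bounded below. Then $D=O(M)$. For $r\le\sigma/2$ and $M\ge2$ we obtain
$$c_1r\sqrt M-\log8\le\log\|\mathfrak K\|_{L^1}\le c_2\big(r\sqrt M+\log M\big),$$
with $c_1,c_2>0$ independent of $r$ and $M$. The optimal variation constant is thus polynomial in $M$ if and only if $r=O(\log M/\sqrt M)$. In that range, Proposition 3 gives the RIP from polynomially many optimally weighted samples.

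**Example 15 (Tensor completion).** For a fixed mode size, Theorem 9.3 gives the same conclusion for such tensor trains. Other invariant classes can do better. For $d_m=2$, Theorems 9.1 and 13 show that the largest radius at which some invariant class has a polynomial variation constant is of order $M^{-1/4}(\log M)^{3/4}$.

**Example 16 (A single entry).** Theorem 4 does not extend to arbitrary deterministic points. In tensor completion with mode size $d$, take $\mathcal M=\mathcal T_1$ and $u=e_1^{\otimes M}$. Every $v\in\mathcal N$ has the form $\lambda\bigotimes_m(e_1+h_m)$ with $h_m\perp e_1$. The number $x=\sum_m\|h_m\|^2$ satisfies $x\le e^s-1\le\frac13$ and $\lambda^2x\le\|v-u\|^2$.

For $k\ge1$, the entries at Hamming distance more than $k$ from $(1,\dots,1)$ carry a squared norm of at most
$$\lambda^2\sum_{j>k}\frac{x^j}{j!}\le3^{-k}\|v-u\|^2.$$
The remaining entries, at most $(dM)^k$ in number, therefore satisfy $\operatorname{RIP}(3^{-k})$ with suitable equal weights. Theorem 9 still applies, so a large variation constant does not exclude every small design.

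## 4 Discussion

Restricting an invariant class to a ball of fixed relative radius never makes its variation constant polynomial in the order. This holds for every centre and every weight. For well-conditioned tensor trains of bounded rank, over polynomials or in tensor completion, the transition occurs at a radius of order $\log M/\sqrt M$. The exponentially small radius allowed by (1) can be enlarged to this order and no further. Under product sampling with fixed spread, the RIP itself needs superpolynomially many points beyond this radius.

The results concern the variation function and the two-sided RIP on full balls. They do not imply that the least squares estimator fails, since error bounds can be derived from the lower inequality alone [LMT24]. They do show that a polynomial theory at fixed radius needs another ingredient. Candidates are one-sided estimates, fresh samples in each iteration [GNT24], and subclasses that are not invariant, as suggested at the end of [Tru22].

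We have not determined the optimal dependence on the ranks and on $\sigma$ in Theorem 12. We also leave open whether Theorem 9.3 holds for all trees.

## A Appendix: Proof of Theorem 12

By QR factorisations from the leaves to the root, $u$ has a representation with isometric cores $U_\alpha$. Let $v\in\mathcal N$, $t=\|v-u\|$ and $\beta=1/(\sigma-r)\ge1$. We first show that $v$ has cores $U_\alpha+X_\alpha$ with
$$\sum_\alpha\|X_\alpha\|_F^2\le\beta^2t^2.\tag{7}$$
These are the usual Grassmann coordinates, cf. [FHN15]. What we need is that (7) does not involve the number of nodes.

Order the nodes so that children precede their parents, and set $u_0=u$ and $v_0=v$. If the $j$-th node $\alpha$ is not the root, view $u_{j-1}$ and $v_{j-1}$ as matrices whose rows correspond to $H_\alpha$. Put
$$u_j=U_\alpha^\top u_{j-1},\qquad v_j=U_\alpha^\top v_{j-1}.$$
Then $u_{j-1}=U_\alpha u_j$ and $\|v_j-u_j\|_F\le t$. The matrix $u_j$ has the same non-zero singular values as the $\alpha$-matricisation of $u$. So $v_j$ has full row rank $R_\alpha$, and its least singular value is at least $1/\beta$.

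Every earlier node is a descendant of $\alpha$ or has a subtree disjoint from that of $\alpha$. Hence $v_{j-1}$ arises from the $\alpha$-matricisation of $v$ by separate linear maps on rows and columns, and it has rank at most $R_\alpha$. The row spaces of $v_{j-1}$ and $v_j$ thus coincide. It follows that $v_{j-1}=(U_\alpha+X_\alpha)v_j$ with $U_\alpha^\top X_\alpha=0$. Consequently,
$$\|v_{j-1}-u_{j-1}\|_F^2=\|v_j-u_j\|_F^2+\|X_\alpha v_j\|_F^2\ge\|v_j-u_j\|_F^2+\beta^{-2}\|X_\alpha\|_F^2.$$
At the root, let $X_\alpha$ be the remaining difference. Summation gives (7).

Collect the entries of all $X_\alpha$ in $x\in\mathbb R^D$. By multilinearity, $v-u=\sum_Jx^J\Phi_J$. Here $J$ runs over the non-empty sets of entries that lie in distinct cores, and $x^J=\prod_{i\in J}x_i$. The function $\Phi_J$ is obtained from $u$ by replacing those cores with the corresponding matrix units. All its cores have operator norm one, so $\|\Phi_J\|\le1$.

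Let $F_k=(\sum_{|J|=k}\Phi_J^2)^{1/2}$. Then
$$\|F_k\|^2\le\frac{D^k}{k!},\qquad\sum_{|J|=k}(x^J)^2\le\frac{(\beta t)^{2k}}{k!}.$$
The Cauchy–Schwarz inequality gives $\sqrt{\mathfrak K}\le\sum_{k\ge1}\beta^kr^{k-1}F_k/\sqrt{k!}$ pointwise. Taking $L^2$-norms, we obtain
$$\|\mathfrak K\|_{L^1}^{1/2}\le\sum_{k\ge1}\frac{(\beta\sqrt D)^kr^{k-1}}{k!}\le\beta\sqrt D\,e^{\beta r\sqrt D}.\qquad∎$$

## B Appendix: Proof of Theorem 13

Since $\|\mathfrak K\|_{L^1}\le2^M$, we may assume that $M$ exceeds an absolute constant. Since $\mathfrak K$ increases with $r$, we may also assume that $M^{-1/4}\le r\le r_0$. Put $p=(r^2/M)^{1/3}$, so that $M^{-1/2}\le p\le\frac12$ and
$$r\sqrt{pM}=r^2/p=r^{4/3}M^{1/3}.\tag{8}$$

We identify functions with their coefficients in the orthonormal basis of normalised indicators $e_x$, $x\in\{\pm1\}^M$. The $L^1$-norm of the variation function then becomes a sum over coordinates. Product vectors and product matrices are tensor products of $M$ factors of size $2$ and $2\times2$.

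Choose words $x^1,\dots,x^L\in\{\pm1\}^M$ with $L\le(2M)^4$ such that the coordinates of a uniformly chosen word are unbiased and four-wise independent. A standard construction evaluates all polynomials of degree at most three over a field of size $2^l\in[M,2M)$ at $M$ points, and keeps one bit of each value.

Let $\pi_j$ be the law of $x^j$ after each coordinate is flipped independently with probability $p$. The mixture $\pi=\frac1L\sum_j\pi_j$ is again unbiased and four-wise independent. Put
$$\Sigma_j=\operatorname{diag}(\pi_j)^{1/2}=\bigotimes_m\Sigma_{j,m},\qquad\Sigma=\operatorname{diag}(\pi)^{1/2},$$
where $\Sigma_{j,m}$ has the diagonal entries $\sqrt{1-p}$ and $\sqrt p$. Then $\Sigma^2=\frac1L\sum_j\Sigma_j^2$. The matrices $\Sigma$ and $\Sigma_j$ have unit Frobenius norm and squared operator norm at most $(1-p)^M\le e^{-\sqrt M}$.

**Lemma 17.** *There is a vector $u=\Sigma\xi$ with $0<\|u\|\le2$ and the following properties.*

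1. *For every product vector $a$, we have $\langle a,u\rangle^2\le2M^3\|\Sigma a\|^2$.*
2. *For every product matrix $A$ and every $z>0$,*
$$\sum_i\min\big\{1,z^2\sigma_i((A-I)\Sigma)^2\big\}\le4z^2\|Au-u\|^2+4M^3.$$

*Proof.* Let $\xi$ be a standard Gaussian vector. For a fixed matrix $0\preceq Q\preceq I$, diagonalisation gives $\mathbb Ee^{\xi^\top Q\xi/4}\le e^{\operatorname{tr}Q/2}$ and $\mathbb Ee^{-\xi^\top Q\xi/2}\le e^{-\operatorname{tr}Q/4}$. Hence
$$\tfrac12\operatorname{tr}Q-h\le\xi^\top Q\xi\le2\operatorname{tr}Q+h\tag{9}$$
fails with probability at most $2e^{-h/4}$.

Consider the two families
$$Q=\frac{\Sigma aa^\top\Sigma}{\|\Sigma a\|^2}\quad(a\neq0),\qquad Q=B^\top B(I+B^\top B)^{-1}\quad\text{with }B=z(A-I)\Sigma.$$
Their entries lie in $[-1,1]$. They are rational functions of at most $4M+1$ parameters, of degree $2^{O(M)}$ and with positive denominators. Compare every entry with every multiple of $8^{-M}$ in $[-1,1]$. By (W), there are $e^{O(M^2)}$ possible outcomes. Two matrices with the same outcome differ by at most $4^{-M}$ in operator norm and in trace.

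With probability $1-o(1)$, inequality (9) holds with $h=M^3/2$ for one fixed representative of each outcome. By Markov's inequality, we have $\|\xi\|^2\le4\cdot2^M$ and $0<\|\Sigma\xi\|\le2$ with probability at least $\frac12$. For a vector $\xi$ with all these properties, (9) holds with $h=M^3$ throughout both families.

The upper bound for the first family gives claim 1. For the second family, $\xi^\top Q\xi\le\|B\xi\|^2$ and $\sum_i\min\{1,\sigma_i(B)^2\}\le2\operatorname{tr}Q$. The lower bound therefore gives claim 2. ∎

Fix this $u$, and let $\mathcal M=\{Au:A\text{ is a product matrix}\}$. This class is invariant. The centre in Theorem 13 is $u/\|u\|$. By scaling, it suffices to bound
$$\sum_y\ \sup_{0<\|Au-u\|\le2r}\frac{(Au-u)_y^2}{\|Au-u\|^2}.\tag{10}$$
The next two lemmas describe the matrices $A$ that occur in this supremum.

**Lemma 18.** *Let $M^{-3}\le t\le\frac1{30}$, and let $A$ be a product matrix with $\|Au-u\|\le t$. Then $\|(A-I)\Sigma\|_F\le3t$.*

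*Proof.* Put $B=(A-I)\Sigma$, $z=M^{3/2}/t\le M^5$ and $k=8M^3$. By Lemma 17.2, at most $k$ singular values of $B$ exceed $1/z$, and the squares of the others sum to at most $8t^2$. Let $P$ be the projection onto the left singular vectors of the former. It suffices to show that $P=0$.

We have
$$\frac1L\sum_j\|(I-P)(A-I)\Sigma_j\|_F^2=\|(I-P)B\|_F^2\le\frac1{100}.$$
Thus $\|(I-P)A\Sigma_j\|_F\le1+\sqrt L$ for all $j$. After renumbering the words, we also have
$$\|(I-P)(F-\Sigma_1)\|_F\le\tfrac1{10},\qquad F:=A\Sigma_1.\tag{11}$$
In particular $A\ne0$, because $\|P\Sigma_1\|_F=o(1)$.

Let $\tau_{j,m}\in[0,1]$ be the ratio of the two singular values of $A_m\Sigma_{j,m}$, and put $\ell_j=\sum_m\tau_{j,m}^2$. Then
$$\|A\Sigma_j\|^2=\|A\Sigma_j\|_F^2\prod_m(1+\tau_{j,m}^2)^{-1}\le e^{-\ell_j/2}\|A\Sigma_j\|_F^2.$$
If $\ell_j\ge M^{1/4}$, it follows that $\|PA\Sigma_j\|_F^2\le k\|A\Sigma_j\|^2\le\frac12\|A\Sigma_j\|_F^2$. Therefore
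$$\ell_j\ge M^{1/4}\quad\Longrightarrow\quad\|A\Sigma_j\|^2\le2(1+\sqrt L)^2e^{-M^{1/4}/2}.\tag{12}$$

*Step 1: $\ell_1\ge M^{1/4}$.* Suppose otherwise. The singular values of $F$ are $\sigma_T=\|F\|\prod_{m\in T}\tau_{1,m}$ for $T\subseteq[M]$. By (11), $\sigma_{k+1}(F)\le2$.

Let $h=\lceil\log_2(k+1)\rceil$. A set $T$ of size $h$ has at least $k+1$ subsets, each with singular value at least $\sigma_T$. So $\sigma_T\le2$ for such a set. With $h'=\lceil M^{1/3}\rceil$, splitting off $h$ elements from each larger set gives
$$\sum_{|T|\ge h+h'}\sigma_T^2\le4M^h\sum_{i\ge h'}\frac{\ell_1^i}{i!}=o(1).$$
There are at most $(M+1)^{h+h'}=e^{o(\sqrt M)}$ other sets $T$. By (11), $\Sigma_1$ is then within Frobenius distance $\frac1{10}+o(1)$ of a matrix of rank $e^{o(\sqrt M)}$. This contradicts $\|\Sigma_1\|_F=1$ and $\|\Sigma_1\|^2\le e^{-\sqrt M}$.

*Step 2: $\ell_j\ge M^{1/4}$ for all $j$.* Step 1 and (12) give $\|P(F-\Sigma_1)\|_F=o(1)$, and hence $\|F-\Sigma_1\|_F\le\frac15$. Let $\phi_m$ be the Frobenius angle between $A_m\Sigma_{1,m}$ and $\Sigma_{1,m}$. Then $\prod_m\cos^2\phi_m\ge\frac{24}{25}$, so $\sum_m\sin^2\phi_m\le1$.

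At least $M/2$ indices thus satisfy $\sin^2\phi_m\le2/M$. For each of them, some scalar $\lambda_m$ satisfies
$$\|\lambda_mA_m-I\|\le\sqrt{2/(pM)}\le\tfrac13.$$
These $A_m$ have condition number at most $2$, so $\tau_{j,m}^2\ge p/4$ for every $j$. It follows that $\ell_j\ge pM/8\ge M^{1/4}$.

Finally, $\|A\Sigma\|^2=\|\frac1L\sum_jA\Sigma_j^2A^\top\|\le\max_j\|A\Sigma_j\|^2$. By (12), $\|B\|\le\|A\Sigma\|+\|\Sigma\|\le M^{-5}\le1/z$. Hence $P=0$. ∎

For $\zeta=(\lambda,E_1,\dots,E_M)$, with $\lambda\in\mathbb R$ and traceless $2\times2$ matrices $E_m$, write
$$A(\zeta)=(1+\lambda)\bigotimes_m(I+E_m),\qquad\varepsilon_m=\|E_m\|_F,\qquad|\zeta|^2=\lambda^2+\sum_m\varepsilon_m^2.$$

**Lemma 19.** *Under the assumptions of Lemma 18, $A=A(\zeta)Z$, where $Z$ is a diagonal product matrix with diagonal entries $\pm1$, and $|\zeta|\le C_1t$ for an absolute constant $C_1$. If $9t^2<p$, then $Z=I$.*

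*Proof.* Lemma 18 states that $\mathbb E_{x\sim\pi}\|Ae_x-e_x\|^2\le9t^2$. So the set $G=\{x:\|Ae_x-e_x\|\le15t\}$ has probability at least $\frac{24}{25}$. On $G$ we have $|A_{xx}-1|\le15t\le\frac12$. Each event $G\cap\{x_m=\pm1\}$ has probability at least $\frac25$. In particular, the diagonal entries of all $A_m$ are non-zero.

Write $f(x)=\log|A_{xx}|=\vartheta_0+\sum_m\vartheta_mx_m$. Four-wise independence gives $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $f^2\ge\frac12\mathbb Ef^2$ with probability at least $\frac1{12}$. This event meets $G$, where $|f|\le30t$. Hence
$$\sum_{m\ge0}\vartheta_m^2=\mathbb Ef^2\le Ct^2.$$

Next, let $b_m(a)=A_m(-a,a)/A_m(a,a)$ for $a=\pm1$. The entries of $Ae_x$ at the neighbours of $x$ are $A_{xx}b_m(x_m)$. So $\sum_mb_m(x_m)^2\le(30t)^2$ on $G$. Integrating over $G$ gives
$$\sum_m\big(b_m(1)^2+b_m(-1)^2\big)\le Ct^2.$$

The first claim follows with $Z_{xx}=\operatorname{sign}A_{xx}$ and
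$$1+\lambda=e^{\vartheta_0}\prod_{m\ge1}\cosh\vartheta_m,\qquad E_m(a,a)=a\tanh\vartheta_m,\qquad E_m(-a,a)=(1+a\tanh\vartheta_m)\,b_m(a).$$

The event $Z_{xx}=-1$ has probability at most $9t^2$. If $Z\ne I$, then either $Z=-I$, or there is a coordinate whose flip always changes the sign of $Z_{xx}$. In both cases the event has probability at least $p$. This proves the second claim. ∎

We now bound (10), splitting the supremum at $t_1=M^{-3}$. Choose $r_0\le\frac1{60}$ with $2C_1r_0\le\frac1{10}$.

**Large differences.** Let $\|Au-u\|\le2r$, and apply Lemmas 18 and 19 with $t=2r$. Let $q_j$ be the probability vector proportional to the squared row norms of $A\Sigma_j$. We have $\|A\Sigma_j\|_F^2\le L\|A\Sigma\|_F^2\le4L$. Lemma 17.1 with $a=A^\top e_y$ therefore gives
$$(Au)_y^2\le\frac{2M^3}L\sum_j\|\Sigma_jA^\top e_y\|^2\le8M^3\sum_jq_j(y).\tag{13}$$

The matrix $Z$ does not affect the row norms. Thus $q_j$ is a product measure, whose $m$-th factor is given by the rows of $(I+E_m)\Sigma_{j,m}$. This factor assigns to $-x^j_m$ the probability
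$$\frac{p(1+O(\varepsilon_m))+O(\varepsilon_m^2)}{1+O(\varepsilon_m)}=p+O(p\varepsilon_m+\varepsilon_m^2).$$
Let $T$ be the set of coordinates in which $y$ differs from $x^j$. By the Cauchy–Schwarz inequality,
$$\log\frac{q_j(y)}{\pi_j(y)}\le C\Big(\sum_{m\in T}\varepsilon_m+p\sum_m\varepsilon_m+\frac1p\sum_m\varepsilon_m^2\Big)\le C\Big(r\sqrt{|T|}+r\sqrt{pM}+\frac{r^2}p\Big).$$
The right-hand side does not depend on $A$.

Under $\pi_j$, the number $|T|$ is binomial with mean $pM$. Use $\sqrt{|T|}\le\sqrt{pM}+|T|/\sqrt{pM}$, and $\mathbb Ee^{b|T|}\le e^{2bpM}$ for $0\le b\le1$. With (8) and (13), we obtain
$$\sum_y\sup_{\|Au-u\|\le2r}(Au)_y^2\le8M^3L\exp\big(Cr^{4/3}M^{1/3}\big).$$
This supremum includes $A=I$. The matrices with $\|Au-u\|>t_1$ therefore contribute at most $4t_1^{-2}$ times this bound to (10). That is at most $CM^{13}\exp(Cr^{4/3}M^{1/3})$.

**Small differences.** If $\|Au-u\|\le t_1$, then Lemma 19 gives $A=A(\zeta)$ with $|\zeta|\le C_1t_1$. For $|\zeta|\le2C_1t_1$, the trace and the partial traces of $A(\zeta)$ determine $\zeta$. In the same range,
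$$A(\zeta)u-u=\mathcal L\zeta+O(M|\zeta|^2)$$
with a linear map $\mathcal L$.

If $|\zeta|=2C_1t_1$, the uniqueness of $\zeta$ forces $\|A(\zeta)u-u\|>t_1$, and hence $\|\mathcal L\zeta\|\ge t_1/2$. By homogeneity, $\|\mathcal L\zeta\|\ge|\zeta|/(4C_1)$ for all $\zeta$. Therefore
$$\|A(\zeta)u-u\|\ge\frac{|\zeta|}{8C_1}\qquad\text{for }|\zeta|\le C_1t_1.\tag{14}$$

For $T\subseteq[M]$, let $E_T$ be the product matrix with factors $E_m$ for $m\in T$ and $I$ elsewhere. For every $j$ we have
$$\|\Sigma_jE_T^\top e_y\|^2\le\pi_j(y)\prod_{m\in T}\frac{\varepsilon_m^2}p.$$
Expand $A(\zeta)$ and apply Lemma 17.1 to each term. Since $\sum_m\varepsilon_m/\sqrt p\le M^{3/4}|\zeta|=o(1)$, this yields
$$|(A(\zeta)u-u)_y|\le\sqrt{2M^3\pi(y)}\,\Big((1+|\lambda|)\prod_m\Big(1+\frac{\varepsilon_m}{\sqrt p}\Big)-1\Big)\le\sqrt{2M^3\pi(y)}\;M|\zeta|.$$
By (14), these matrices contribute at most $CM^5$ to (10). Adding the two contributions proves Theorem 13. ∎
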